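\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\A{{\mathcal A}}
\def\cL{{\mathcal L}}
\def\cF{{\mathcal F}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}

\title{Sturm--Liouville theory for the Poincar\'e map\\ of randomly perturbed planar motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth planar system of differential equations is perturbed by nondegenerate white noise of arbitrary intensity and stopped at the boundary of a smooth annulus. Without assuming reversibility or symmetry, we show that the transition operator of its Poincar\'e map has the spectral theory of a Sturm--Liouville problem. The nonzero eigenvalues are real, positive and simple, and they obey a Weyl law. The eigenfunctions are complete, and the $k$th one extends to a solution with exactly $k-1$ nodal curves. The spectral expansion of the $n$th iterate converges in norm if $n$ exceeds the conformal width of the section, and diverges if $n$ is smaller than this width. Past the threshold, the distribution of the number of rotations is therefore an exact series of geometric terms.

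If the unperturbed flow enters the annulus, rotates around it, and has only hyperbolic cycles, then the eigenvalues converge to powers of the Floquet multipliers as the noise vanishes. We prove the corresponding limit near a linearly stable cycle in any dimension. It shows that the spectrum need not be real outside the plane.
\end{abstract}

\section{Introduction}

In the presence of noise, the number of oscillations that a system performs before leaving a given region is a random variable. The number of spikes in a burst and the number of small oscillations between two spikes of a neuron are familiar examples. Such counts are studied through the Poincar\'e map (PM), which noise turns into a Markov chain. Their distribution is governed by the spectrum of the transition operator $K$ of this chain. The aim of this paper is to describe the whole of this spectrum for planar systems.

Hitczenko and Medvedev \cite{HM09,HM} constructed the PM near a stable limit cycle, estimated its exit times for small noise, and put forward the geometric distribution as the universal approximate law of the count. Berglund and Landon \cite{BL} obtained a geometric tail for the stochastic FitzHugh--Nagumo model from the principal eigenvalue of a random PM. Berglund and Gentz \cite{BG} used the leading term of a spectral decomposition of $K$ to analyze the passage through an unstable planar cycle. The closest general result is due to Baudel and Berglund \cite{BB}, who work in any dimension with a slightly different return rule. For small noise intensity $\sigma$ and $r$ stable cycles forming a metastable hierarchy, they show that the $r$ largest eigenvalues are real and that the others have modulus at most $1-c/\log(1/\sigma)$. They state the full spectral decomposition under the proviso that the eigenvalues are simple and the eigenfunctions are complete \cite[\S2.4]{BB}.

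General theory does not supply these properties. A rotating diffusion is not reversible, and even in the plane its generator can have nonreal eigenvalues \cite{HS,BM}. If the angle advanced deterministically, one could use the total positivity of one-dimensional diffusions and the theory of oscillation kernels \cite{GK,KM}. Once noise acts on the angle, trajectories recross the section, and $K$ need not be an oscillation kernel (Remark~\ref{notTP}).

We show that the conclusions of Sturm--Liouville theory hold nevertheless, for every smooth nondegenerate diffusion stopped at the boundary of a smooth annulus. No assumption is made on the deterministic dynamics or on the size of the noise. The nonzero eigenvalues of $K$ are real, positive and simple, and there are a Weyl law and an oscillation theorem (Theorem~\ref{sturm}). The eigenfunctions are complete, the spectral expansion has a sharp convergence threshold, and for a suitable section $K$ is similar to a positive self-adjoint operator (Theorem~\ref{expansion}). The geometric law thus becomes the first term of an exact series (Corollary~\ref{law}). For flows that enter the annulus, rotate around it and have hyperbolic cycles, we also find the small noise limit of every eigenvalue (Theorem~\ref{small}). In particular, the gap below the metastable eigenvalues stays open.

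The proofs treat the gradient of a solution as a generalized analytic function in the sense of Bers and Vekua \cite{V}. We construct one eigenfunction for each positive winding number of the gradient, order the eigenvalues by the argument principle, and show by an index computation that none is missing. Labeling eigenvalues by winding numbers is an idea of Hofer, Wysocki and Zehnder \cite{HWZ}, who used it for self-adjoint first order operators on a circle. Related reality theorems were proved by Kenyon for Laplacians of graphs on an annulus \cite{Ke}, and by Il'ina, Krichever and Nekrasov for Schr\"odinger operators on a torus \cite{IKN}. Hohage and Soussi \cite{HSo} obtained Riesz bases of Floquet modes for the Helmholtz equation in a periodic strip; see \cite{Ku} for the completeness problem in general. The form of the small noise limit is suggested by the linearized PM \cite{HM,BG} and by Gaspard's trace formula \cite{Ga}.

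Section~\ref{results} states the results. Section~\ref{floquet} constructs the eigenfunctions, and Section~\ref{series} proves that they exhaust the spectrum. The small noise limit is the subject of Section~\ref{limit}. Sections~\ref{appl} and~\ref{discuss} contain applications and concluding remarks.

\section{Assumptions and results}\label{results}

\subsection{The model}
Consider the It\^o equation
\be\label{sde}
dx_t=f(x_t)\,dt+\sigma P(x_t)\,dW_t,\qquad x_t\in\R^{d+1},\quad\sigma>0,
\ee
where $f$ and $P$ are $C^\infty$ and the square matrix $P(x)$ is invertible for all $x$. Its generator is denoted by $\cL$.

Let $D$ be the closed unit ball of $\R^d$, and let $\A\subset\R^{d+1}$ be the image of $(\R/\Z)\times D$ under a smooth embedding. The embedding provides coordinates $(\theta,\rho)$ in $\A$. For $d=1$, $\A$ is a closed annulus. We lift $\theta$ to a real variable and write $x-n=(\theta-n,\rho)$ for $x=(\theta,\rho)$. The first hitting time of $\partial\A$ is denoted by $\tau$. By ellipticity, $\E_x\tau$ is bounded.

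\subsection{The Poincar\'e map}
Identify the section $\Sigma=\{\theta=0\}$ with $D$, and let $T_n=\inf\{t\ge0:\theta_t=n\}$. As in \cite{HM,BG}, the PM records $\rho$ at the times $T_n$. We stop it when the trajectory reaches $\partial\A$. Its transition operator is
\be\label{K}
K\varphi(\rho)=\E_{(0,\rho)}\left[\varphi(\rho_{T_1});\,T_1<\tau\right].
\ee
It acts on bounded complex Borel functions on $\Sigma$ with the supremum norm. The first exit time of the PM, $N=\min\{n\ge1:T_n\ge\tau\}$, satisfies $\P_\rho(N>n)=K^n1(\rho)$.

For $x$ with $\theta<0$, put $v_\varphi(x)=\E_x[\varphi(\rho_{T_0});T_0<\tau]$. This is a bounded solution of $\cL v=0$, smooth up to the lifted boundary of $\A$ and zero on it. By the strong Markov property,
\be\label{shift}
K^n\varphi(x)=v_\varphi(x-n),\qquad x\in\Sigma,\quad n\ge1.
\ee
The Schauder estimates for $v_\varphi$ show that $K$ is compact. Its range lies in the space $C_0(\Sigma)$ of continuous functions vanishing on $\partial\Sigma$.

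\subsection{The conformal coordinates}
Let $d=1$ and give $\A$ the Riemannian metric $(PP^{\mathsf T})^{-1}$. By the uniformization theorem, there is a conformal diffeomorphism, smooth up to the boundary, from $\A$ onto a flat cylinder $(\R/\Z)\times[0,\ell]$. The lifted annulus becomes the strip $S=\R\times[0,\ell]$ with coordinates $(\xi,\eta)$. We orient $\xi$ so that $\theta\mapsto\theta+1$ corresponds to $\xi\mapsto\xi+1$. In these coordinates, $\cL$ is a positive smooth function times
\be\label{L}
L=\Delta+b_1\partial_\xi+b_2\partial_\eta,
\ee
where $b=(b_1,b_2)$ is smooth and $1$-periodic in $\xi$. Averages over a period cell are denoted by $\langle\cdot\rangle$.

The \emph{conformal width} of the section is
$$
w=\xi_+-\xi_-,\qquad \xi_+=\max_\Sigma\xi,\quad\xi_-=\min_\Sigma\xi .
$$
Neither $\ell$ nor $w$ depends on $f$ or $\sigma$. Every annulus has sections of width zero, namely the curves $\xi=\mathrm{const}$.

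\subsection{The spectrum of the PM}
The first two theorems hold for every $f$ and every $\sigma>0$.

\begin{thm}\label{sturm}
Let $d=1$.
\begin{description}
\item[A)] The nonzero spectrum of $K$ is an infinite sequence of algebraically simple eigenvalues
$$1>\lambda_1>\lambda_2>\dots>0.$$
\item[B)] For all $k\ge1$,
\be\label{weyl}
\Big|\log\lambda_k+\frac{\pi k}{\ell}-\frac{\langle b_1\rangle}{2}\Big|\le\frac{\langle|b|\rangle}{2},
\ee
and the left-hand side tends to zero as $k\to\infty$.
\item[C)] The $k$th eigenfunction $\varphi_k$ is the restriction to $\Sigma$ of a real function $u_k$ on $S$ with
\be\label{flo}
Lu_k=0,\qquad u_k|_{\partial S}=0,\qquad u_k(x-1)=\lambda_ku_k(x).
\ee
The function $u_k$ has no critical points. Its zero set, projected to the interior of $\A$, consists of exactly $k-1$ disjoint smooth simple closed curves, each encircling the inner boundary. The curves of $u_k$ and $u_{k+1}$ are disjoint and alternate.
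\end{description}
For a given direction of rotation, the eigenvalues and the curves do not depend on the section.
\end{thm}

Let $\Pi_k$ be the spectral projection associated with $\lambda_k$.

\begin{thm}\label{expansion}
Let $d=1$.
\begin{description}
\item[A)] If $n>w$ is an integer, then $K^n=\sum_{k\ge1}\lambda_k^n\Pi_k$, and the series converges absolutely in operator norm.
\item[B)] If $1\le n<w$, then the terms of this series are unbounded in norm.
\item[C)] The linear span of $\{\varphi_k\}$ is dense in $C_0(\Sigma)$.
\item[D)] If $w=0$, the normalized eigenfunctions form a Riesz basis of $L^2(\Sigma)$, and $K$ is positive and self-adjoint for an equivalent inner product.
\end{description}
\end{thm}

Recall from \cite{HM} that $N$ is \emph{asymptotically geometric} with parameter $p$ if $\P(N=n)/\P(N\ge n)\to p$.

\begin{cor}\label{law}
Let $d=1$ and let $\rho$ be an interior point of $\Sigma$. There are real numbers $a_k=a_k(\rho)$, with $a_1>0$, such that
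\be\label{exact}
\P_\rho(N>n)=\sum_{k\ge1}a_k\lambda_k^n\qquad\text{for all integers }n>w.
\ee
The ratio $\P_\rho(N=n)/\P_\rho(N\ge n)$ is eventually monotone and equals $1-\lambda_1+O((\lambda_2/\lambda_1)^n)$. In particular, $N$ is asymptotically geometric with parameter $1-\lambda_1$.
\end{cor}

\begin{rem}\label{notTP}
A section may be drawn so as to cross the nodal curve of $u_2$ three times. Then $\varphi_2$ changes sign three times, which is impossible for an oscillation kernel. The oscillation theorem has to be stated in the annulus.
\end{rem}

For the small noise limit we allow any $d$ and assume that
\be\label{flow}
f\cdot\nabla\theta>0\ \text{ in }\A,\qquad f\text{ points strictly inward on }\partial\A .
\ee
The deterministic PM $\Phi$ is then a smooth embedding of $D$ into its interior. We consider two cases:
\begin{description}
\item[(i)] $d=1$, and $\Phi'\ne1$ at every fixed point of $\Phi$;
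\item[(ii)] $d\ge1$, and $|\Phi(\rho)|\le q|\rho|$ on $D$ for some $q<1$.
\end{description}
Case (ii) describes a thin tube around a linearly stable cycle in adapted coordinates, as in \cite{HM}.

Form a list $\Lambda$, with repetitions, as follows. A stable fixed point with multipliers $\mu_1,\dots,\mu_d$ contributes $\mu_1^{j_1}\cdots\mu_d^{j_d}$ for all integers $j_1,\dots,j_d\ge0$. In case (i), a fixed point with multiplier $\mu>1$ contributes $\mu^{-1},\mu^{-2},\dots$.

\begin{thm}\label{small}
Assume (\ref{flow}) and either (i) or (ii). Take a closed disc in $\C\setminus\{0\}$ whose boundary does not meet $\Lambda$. For all sufficiently small $\sigma$, it contains as many eigenvalues of $K$, counted with algebraic multiplicity, as members of $\Lambda$. For $d=1$, each $\lambda_k$ therefore converges to the $k$th largest member of $\Lambda$ as $\sigma\to0$.
\end{thm}

\section{The construction of the eigenfunctions}\label{floquet}

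In this section and the next, $d=1$ and $\sigma$ is fixed. We write $\zeta=\xi+i\eta$, $\bar\partial=(\partial_\xi+i\partial_\eta)/2$, and $\kappa=\pi k/\ell$. Constants $C$ do not depend on $k$.

\subsection{The complex gradient}
The cylinder $\mathcal C=\C/2i\ell\Z$ consists of $S$ and its mirror image. Let $\T=\mathcal C/\Z$ be the corresponding torus. Call a function $g$ \emph{symmetric} if $g(\bar\zeta)=\overline{g(\zeta)}$. A continuous symmetric function on $\mathcal C$ is real on both lines of $\partial S$. Extend $\beta=b_1+ib_2$ to a symmetric function on $\T$. The extension is bounded, it is smooth on each half of $\T$, and its mean is $\langle b_1\rangle$.

For real $F_1,F_2$, the real and imaginary parts of the equation
\be\label{vekua}
\bar\partial F=-\tfrac14\left(\beta F-\overline{\beta F}\right),\qquad F=F_2+iF_1,
\ee
are
$$
\partial_\xi F_2=\partial_\eta F_1,\qquad \partial_\xi F_1+\partial_\eta F_2+b_1F_1+b_2F_2=0 .
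$$
Thus (\ref{vekua}) holds in $S$ exactly when $F=v_\eta+iv_\xi$ for a real solution $v$ of $Lv=0$. We call $F$ the complex gradient of $v$.

Let $\cF$ be the real vector space of symmetric solutions of (\ref{vekua}) in $W^{1,4}_{\rm loc}(\mathcal C)$. They are continuous. If a solution $v$ is constant on each line of $\partial S$, then its complex gradient is real there, and the symmetric extension of the gradient belongs to $\cF$.

We use the similarity principle \cite[Ch.~III]{V}: a function $F\in W^{1,4}_{\rm loc}$ with $|\bar\partial F|\le C|F|$ is locally the product of a holomorphic function and a continuous function without zeros. Hence the zeros of any $F\in\cF\setminus\{0\}$ are isolated, and each has a positive local degree, its multiplicity.

If $F$ has no zeros on the circle $\xi=a$, let $\omega_F(a)$ be its winding number along this circle, oriented by increasing $\eta$. Additivity of the degree gives, for $a<a'$,
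\be\label{argument}
\omega_F(a')-\omega_F(a)=\#\{\text{zeros of }F\text{ with }a<\xi<a'\}.
\ee

We say that $F\in\cF$ is a \emph{Floquet function} of degree $k$ and multiplier $z>0$ if $F$ has no zeros, $\omega_F\equiv k$, and $F(\zeta+1)=zF(\zeta)$.

\begin{lem}\label{order}
\begin{description}
\item[A)] If $F\in\cF\setminus\{0\}$ and $F(\zeta+1)=zF(\zeta)$ with $z>0$, then $F$ has no zeros.
\item[B)] Let $F,F'$ be Floquet functions that are not proportional, with degrees $k,k'$ and multipliers $z,z'$. Then $(k-k')(z-z')>0$. For every real $c\ne0$, $F+cF'$ has exactly $|k-k'|$ zeros, counted with multiplicity.
\end{description}
\end{lem}

\begin{proof}
In A), $\omega_F(a+1)=\omega_F(a)$, and (\ref{argument}) applies.

In B), the numbers $F(0)$ and $F'(0)$ are real and nonzero. So $F+c_0F'$ vanishes at $0$ for some real $c_0\neq0$, and it does not vanish identically. By A), $z\ne z'$; say $z<z'$. For any real $c\ne0$, the term $F$ dominates $F+cF'$ as $\xi\to-\infty$, and $cF'$ dominates as $\xi\to+\infty$. By (\ref{argument}), $F+cF'$ has $k'-k$ zeros. Taking $c=c_0$ gives $k'>k$.
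\end{proof}

\subsection{The fixed point problem}
Let $E$ be the mean zero fundamental solution of $\bar\partial$ on $\T$, so that
$$\bar\partial(E*g)=g-\langle g\rangle,\qquad\langle E*g\rangle=0.$$
It is smooth away from $0$, and $E(\zeta)-1/(\pi\zeta)$ is smooth near $0$. Consequently, for small $h\in\C$ and any horizontal band $B_h$ of width $|h|$,
\be\label{kernel}
\int_\T|E(\zeta+h)-E(\zeta)|+\int_{B_h}|E|\le C|h|\log(1/|h|)\le C|h|^{3/4}.
\ee
Convolution with $E$ is therefore bounded from $L^\infty(\T)$ to $C^{3/4}(\T)$. It maps $L^\infty$ into $W^{1,4}$ by the Calder\'on--Zygmund inequality, and it preserves symmetry.

\begin{lem}\label{exist}
For every $k\ge1$ there is a Floquet function of degree $k$ of the form
\be\label{Fk}
F_k=\exp(\kappa\zeta+\gamma_k\xi+p_k),
\ee
where $\gamma_k\in\R$ and $p_k$ is a symmetric function on $\T$ with mean zero. The numbers $\gamma_k$ and the $C^{3/4}$ norms of $p_k$ are bounded. The numbers $\lambda_k:=e^{-\kappa-\gamma_k}$ satisfy $1>\lambda_1>\lambda_2>\cdots$ and (\ref{weyl}).
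\end{lem}

\begin{proof}
For a continuous symmetric function $p$ on $\T$, put
$$
g_k(p)=-\tfrac14\beta+\tfrac14\bar\beta\exp(-2i\kappa\eta-2i\Im p).
$$
This function is symmetric, and $|g_k(p)|\le|\beta|/2$. The map $p\mapsto E*g_k(p)$ is continuous in the uniform norm, and its range lies in a ball of $C^{3/4}(\T)$ that does not depend on $k$. By Schauder's theorem it has a fixed point $p_k$.

Set $\gamma_k=2\langle g_k(p_k)\rangle$, which is real by symmetry, and define $F_k$ by (\ref{Fk}). Since $\bar F_k/F_k=\exp(-2i\kappa\eta-2i\Im p_k)$,
$$
\bar\partial F_k=\left(\tfrac12\gamma_k+\bar\partial p_k\right)F_k=g_k(p_k)F_k=-\tfrac14\beta F_k+\tfrac14\bar\beta\bar F_k .
$$
So $F_k$ is a Floquet function of degree $k$ and multiplier $1/\lambda_k$. The definition of $\gamma_k$ gives $|\gamma_k+\langle b_1\rangle/2|\le\langle|b|\rangle/2$, which is (\ref{weyl}). By Lemma~\ref{order}B, $\lambda_k$ is strictly decreasing.

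It remains to show that $\lambda_1<1$. Let $u_0$ be the periodic solution of $Lu_0=0$ equal to $0$ on $\eta=0$ and to $1$ on $\eta=\ell$. By Lemma~\ref{order}A, its complex gradient is a Floquet function with multiplier $1$. This stays true if $b$ is replaced by $tb$, $0\le t\le1$, and $u_0$ depends continuously on $t$ in $C^1$. The degree is therefore the same as for $t=0$, where $u_0=\eta/\ell$ and the degree is $0$. Lemma~\ref{order}B now gives $1/\lambda_1>1$.
\end{proof}

Since $F_k$ decays exponentially as $\xi\to-\infty$, we may define
\be\label{uk}
u_k(\zeta)=\int_0^\infty\Im F_k(\zeta-t)\,dt .
\ee
Then $\partial_\xi u_k=\Im F_k$, and the real part of (\ref{vekua}) gives $\partial_\eta u_k=\Re F_k$. Thus $u_k$ satisfies (\ref{flo}) and has no critical points in the closed strip. By elliptic regularity it is smooth up to $\partial S$.

\subsection{The asymptotics for large $k$}

\begin{lem}\label{asym}
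Let $s(\zeta)=-\frac12\langle b_1\rangle\xi-\frac14E*\beta(\zeta)$. As $k\to\infty$, we have $\gamma_k\to-\frac12\langle b_1\rangle$ and
\be\label{wkb}
\kappa e^{-\kappa\xi}u_k(\zeta)=\Im e^{i\kappa\eta+s(\zeta)}+O(k^{-3/4}),
\ee
uniformly on bounded subsets of $S$.
\end{lem}

\begin{proof}
Let $\alpha_k=\frac14\bar\beta e^{-2i\Im p_k}$. These functions are bounded in $C^{3/4}$ on each half of $\T$, and
$$
p_k(\zeta)+\tfrac14E*\beta(\zeta)=\int_\T E(\zeta-\zeta')\alpha_k(\zeta')e^{-2i\kappa\eta'}\,d\xi'd\eta' .
$$
The translation of $\zeta'$ by $h=i\pi/(2\kappa)$ changes the sign of the exponential. The integral is therefore at most
$$
\frac12\int_\T\left|E(\zeta-\zeta')\alpha_k(\zeta')-E(\zeta-\zeta'-h)\alpha_k(\zeta'+h)\right|d\xi'd\eta'
$$
in modulus. The points $\zeta'$ and $\zeta'+h$ lie in different halves of $\T$ only on two bands of width $|h|$. By (\ref{kernel}) and the H\"older bound, the last integral is $O(k^{-3/4})$. The same argument with a constant in place of $E$ gives $\gamma_k+\frac12\langle b_1\rangle=O(k^{-3/4})$. Hence $s_k:=\gamma_k\xi+p_k=s+O(k^{-3/4})$ on bounded sets.

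By (\ref{uk}),
$$
\kappa e^{-\kappa\xi}u_k(\zeta)=\Im\Big(e^{i\kappa\eta+s_k(\zeta)}\int_0^\infty\kappa e^{-\kappa t}e^{s_k(\zeta-t)-s_k(\zeta)}\,dt\Big).
$$
Since $|s_k(\zeta-t)-s_k(\zeta)|\le C(t^{3/4}+t)$, the inner integral is $1+O(k^{-3/4})$.
\end{proof}

\subsection{The nodal curves}

\begin{lem}\label{nodal}
The zero sets of the functions $u_k$ have the properties stated in Theorem~\ref{sturm}C.
\end{lem}

\begin{proof}
Replace $b$ by $tb$, $0\le t\le1$. By Lemma~\ref{order}B, two Floquet functions of the same degree are proportional. Since $\langle p_k\rangle=0$, the fixed point $p_k$ is unique for each $t$. These fixed points lie in a compact set, and a limit of fixed points is a fixed point. So $p_k$ and $\lambda_k$ are continuous in $t$.

It follows that $\lambda_k^{\xi}u_k$, which is a function on $\A$, depends continuously on $t$ in $C^1(\A)$. It vanishes on $\partial\A$, and its gradient is nonzero wherever it vanishes. By the implicit function theorem, its interior zero set is a finite union of disjoint smooth closed curves that move by an isotopy as $t$ varies. For $t=0$ the function is $\kappa^{-1}\sin\kappa\eta$. This gives the number of the curves and shows that they encircle the inner boundary.

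By Lemma~\ref{order}B, a nontrivial real combination of $F_k$ and $F_{k+1}$ has at most one zero on $\mathcal C$. Zeros off $\partial S$ come in symmetric pairs. Hence $\nabla u_k$ and $\nabla u_{k+1}$ are linearly independent at every interior point of $S$. So $u_{k+1}$ is strictly monotone along the lift of any nodal curve of $u_k$. It tends to $0$ at the end where $\xi\to-\infty$, and therefore has no zeros on this curve. The two families of curves are thus disjoint for every $t$. They alternate for $t=0$, and so they alternate for $t=1$.
\end{proof}

\section{The spectral expansion}\label{series}

By a \emph{solution in $\{\xi<a\}$} we mean a bounded solution of $Lv=0$ in this part of $S$ that vanishes on $\partial S$. The main step is the following lemma.

\begin{lem}\label{basis}
\begin{description}
\item[A)] For every $a\in\R$, the functions $\kappa e^{-\kappa a}u_k(a,\cdot)$, $k\ge1$, form a Riesz basis of $L^2(0,\ell)$.
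\item[B)] Every solution $v$ in $\{\xi<a_0\}$ has a unique absolutely convergent expansion $v=\sum_kc_ku_k$ there. For each $a<a_0$,
\be\label{coeff}
|c_k|\le C_a\kappa e^{-\kappa a}\sup|v| .
\ee
\end{description}
\end{lem}

We deduce the theorems from Lemma~\ref{basis} first and prove the lemma afterwards. Note that (\ref{wkb}) and (\ref{coeff}) give, on bounded sets,
\be\label{term}
|c_ku_k(\zeta)|\le Ce^{\kappa(\xi-a)}\sup|v|.
\ee

\subsection{Proofs of Theorems \ref{sturm} and \ref{expansion}}

\begin{proof}[Proof of Theorem~\ref{sturm} and Theorem~\ref{expansion}A]
The region $\{\theta<0\}$ contains $\{\xi<\xi_-\}$. Let $c_k(\varphi)$ be the coefficients of $v_\varphi$ in Lemma~\ref{basis}B. Put $\varphi_k=u_k|_\Sigma$ and $\Pi_k\varphi=c_k(\varphi)\varphi_k$. By optional stopping, $v_{\varphi_j}=u_j$ and $v_{K\varphi}=v_\varphi(\cdot-1)$. Therefore
\be\label{biorth}
K\varphi_k=\lambda_k\varphi_k,\qquad c_k(\varphi_j)=\delta_{kj},\qquad c_k(K\varphi)=\lambda_kc_k(\varphi).
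\ee
Let $n>w$ and choose $a$ with $\xi_+-n<a<\xi_-$. By (\ref{shift}) and (\ref{term}),
$$
K^n=\sum_k\lambda_k^n\Pi_k,\qquad\|\lambda_k^n\Pi_k\|\le Ce^{-\kappa(a-\xi_++n)} .
$$

Suppose that $(K-\lambda)^j\varphi=0$ with $\lambda\ne0$. By (\ref{biorth}), $c_k(\varphi)=0$ unless $\lambda_k=\lambda$. So $K^n\varphi$ is a multiple of $\varphi_k$ if $\lambda=\lambda_k$, and is zero if $\lambda$ is none of the $\lambda_k$. Since $K$ is injective on the generalized eigenspace of $\lambda$, this space has dimension one in the first case and zero in the second. As $K$ is compact, this proves Theorem~\ref{sturm}A. By (\ref{biorth}), the $\Pi_k$ are the spectral projections, so Theorem~\ref{expansion}A is proved as well.

Parts B and C of Theorem~\ref{sturm} follow from Lemmas~\ref{exist}--\ref{nodal}. The construction in Section~\ref{floquet} did not involve $\Sigma$.
\end{proof}

For a bounded Borel function $g$ on $S$, let $Gg(x)=\E_x\int_0^\tau g(x_t)\,dt$. This function is bounded and vanishes on $\partial S$. For smooth $g$ it satisfies $\cL Gg=-g$. We will use unique continuation: a solution of a second order elliptic equation with smooth real coefficients that vanishes on a nonempty open subset of a connected domain vanishes throughout the domain.

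\begin{proof}[Proof of Theorem~\ref{expansion}B]
Let $n<w$, and take $\epsilon>0$ with $a:=\xi_+-n-\epsilon>\xi_-$. Consider a short arc of $\Sigma$ around a point where $\xi=\xi_+$, chosen so that $\xi>\xi_+-\epsilon$ on it. The function $\eta$ is not constant on this arc. Indeed, $\xi$ is strictly monotone along a horizontal arc, so its maximum would be at an endpoint of $\Sigma$, and the arc would lie in $\partial S$. Hence, for large $k$, the phase $\kappa\eta+\Im s$ varies by more than $\pi$ on the arc. By (\ref{wkb}),
$$\|\varphi_k\|\ge C^{-1}\kappa^{-1}e^{\kappa(\xi_+-\epsilon)}.$$

Suppose that $\|\lambda_k^n\Pi_k\|$ is bounded. With (\ref{weyl}), this gives $|c_k(\varphi)|\le C\kappa e^{-\kappa a}\|\varphi\|$. So for every $\varphi$ the series $\sum c_k(\varphi)u_k$ converges locally uniformly in $\{\xi<a\}$. Its sum $\tilde v$ satisfies $L\tilde v=0$.

Choose a small closed disc $B$ in the interior of $S$, contained in $\{\theta>0\}\cap\{\xi<a\}$. Let $g\ge0$ be a nonzero smooth function supported in $B$, and let $\varphi=Gg|_\Sigma$. Then $Gg=v_\varphi=\tilde v$ in $\{\xi<\xi_-\}$. By unique continuation, $Gg-\tilde v$ vanishes in $\{\xi<a\}\setminus B$. It is thus a compactly supported supersolution, and the strong maximum principle forces it to be zero. This contradicts $g\not\equiv0$.
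\end{proof}

\begin{proof}[Proof of Theorem~\ref{expansion}C]
Let $\nu$ be a finite complex measure on the interior of $\Sigma$ that annihilates all $\varphi_k$. We must show that $\nu=0$. Define a finite measure $\nu G$ on the interior of $S$ by $\int g\,d(\nu G)=\int Gg\,d\nu$.

If $g$ is supported in $\{\xi>\xi_++1\}$, then $Gg$ is a solution in $\{\xi<\xi_++1\}$, and its expansion converges uniformly on $\Sigma$. Hence $\nu G$ vanishes in $\{\xi>\xi_++1\}$. For a test function $\psi$ supported in the interior of $\{\theta>0\}$, the function $G\cL\psi=-\psi$ vanishes on $\Sigma$. So $\nu G$ solves the adjoint equation in that region. By elliptic regularity and unique continuation, $\nu G=0$ in $\{\theta>0\}$.

Given $\varphi\in C_0(\Sigma)$, let $v_\epsilon(x)=\E_x\varphi(\rho_{T_\epsilon\wedge\tau})$ in $\{\theta<\epsilon\}$. For starting points in $\Sigma$, ellipticity gives $T_\epsilon\wedge\tau\to0$ in probability, uniformly, as $\epsilon\to0$. Thus $v_\epsilon\to\varphi$ uniformly on $\Sigma$. Take a smooth cutoff $\chi(\theta)$ equal to $1$ for $\theta\le\epsilon/3$ and to $0$ for $\theta\ge2\epsilon/3$. The function $g=-\cL(\chi v_\epsilon)$ is bounded and supported in $\{\theta>0\}$, and $\chi v_\epsilon=Gg$ by Dynkin's formula. Hence $\int v_\epsilon\,d\nu=0$, and in the limit $\int\varphi\,d\nu=0$.
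\end{proof}

\begin{proof}[Proof of Theorem~\ref{expansion}D]
If $w=0$, then $\Sigma$ is a segment $\xi=a$, and Lemma~\ref{basis}A gives the Riesz basis. By (\ref{L2}) below, $K$ extends from $C_0(\Sigma)$ to a bounded operator on $L^2(\Sigma)$. It is diagonal with positive entries in this basis. Take the inner product that makes the basis orthonormal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{law}]
Formula (\ref{exact}) holds with $a_k=c_k(1)\varphi_k(\rho)$. By Lemma~\ref{nodal}, $\varphi_1$ has a constant sign and no interior zeros. So $K^n1\ge\lambda_1^n|\varphi_1|/\|\varphi_1\|$, and $a_1>0$.

Write $R_n=\P_\rho(N>n)$. The ratio in the corollary is $1-R_n/R_{n-1}$, which has the stated asymptotics. Moreover,
$$
R_{n+1}R_{n-1}-R_n^2=\sum_{j<k}a_ja_k(\lambda_j\lambda_k)^{n-1}(\lambda_j-\lambda_k)^2 .
$$
If $a_k=0$ for all $k>1$, this sum is zero. Otherwise, for large $n$, it has the sign of the first nonzero $a_k$ with $k>1$. In both cases the ratio is eventually monotone.
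\end{proof}

\subsection{Proof of Lemma \ref{basis}}

\begin{enumerate}
\item We first show that a solution $v$ in $\{\xi<a\}$ that is continuous up to $\xi=a$ satisfies, for every $\delta>0$,
\be\label{L2}
M:=\sup_{\xi\le a-\delta}|v|\le C_\delta\|v(a,\cdot)\|_{L^2(0,\ell)} .
\ee
It suffices to treat small $\delta$. By optional stopping, $M$ is attained on the segment $\xi=a-\delta$. Start Brownian motion with drift $b/2$ at the maximum point, and stop it on leaving the rectangle $(a-2\delta,a)\times(0,\ell)$.

If $\delta$ is small, the probability of leaving through the left side is at most $2/3$. Also, the Girsanov density with respect to stopped Brownian motion without drift is bounded in $L^2$, because the Brownian exit time has exponential moments of all orders below $\pi^2/(8\delta^2)$. Without drift, the exit distribution on the right side has a bounded density, by comparison with the infinite vertical strip. The Cauchy--Schwarz inequality now gives $M\le\frac23M+C_\delta\|v(a,\cdot)\|_{L^2}$, and (\ref{L2}) follows.

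\item Next we prove uniqueness of the coefficients. Suppose that $\sum c_ku_k$ converges absolutely to zero in $\{\xi<a\}$. Then $\sum c_ku_k(\zeta)\lambda_k^n=0$ for all $n\ge0$ and all such $\zeta$. Since $\lambda_k$ is strictly decreasing, letting $n\to\infty$ gives $c_1=0$, then $c_2=0$, and so on.

\item Fix $a$, and write $U_k=\kappa e^{-\kappa a}u_k$ and $A(\eta)=e^{s(a+i\eta)}$. The function $A$ is continuous on $\R/2\ell\Z$, and $A(-\eta)=\overline{A(\eta)}$. Identify $L^2(0,\ell)$ with the odd functions on this circle. Let $Q_+$ and $Q_-$ be the projections onto the positive and negative Fourier modes. The operator
$$J_A=AQ_++\bar AQ_-$$
maps $\sin\kappa\eta$ to $\Im(Ae^{i\kappa\eta})$, so it preserves odd functions.

Multiplication by a continuous function commutes with $Q_\pm$ up to a compact operator. Indeed, the commutator has finite rank for trigonometric polynomials, and these are uniformly dense. Hence $J_{1/A}$ is an inverse of $J_A$ modulo compact operators. The same is true when $s$ is replaced by $ts$, $0\le t\le1$. So $J_A$ is joined to the identity by a path of Fredholm operators, and it has index zero.

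Define $J$ by $J\sin\kappa\eta=U_k(a,\cdot)$. By (\ref{wkb}) and the convergence of $\sum k^{-3/2}$, the difference $J-J_A$ is a Hilbert--Schmidt operator. Thus $J$ is bounded and Fredholm of index zero.

\item Suppose that $\sum d_kU_k(a,\cdot)=0$ in $L^2$ with $\sum|d_k|^2<\infty$. By (\ref{wkb}), the series $\sum d_kU_k$ converges absolutely in $\{\xi<a\}$. By (\ref{L2}) applied to its partial sums, its sum is zero. Step 2 gives $d_k=0$ for all $k$. So $J$ is injective, and hence invertible. This proves A).

\item Let $v$ be a solution in $\{\xi<a_0\}$ and let $a<a_0$. By A), $v(a,\cdot)=\sum d_kU_k(a,\cdot)$ in $L^2$, with $|d_k|\le C_a\sup|v|$. Applying (\ref{L2}) to the difference between $v$ and the partial sums gives $v=\sum d_kU_k$ in $\{\xi<a\}$. By Step 2, the coefficients $c_k=\kappa e^{-\kappa a}d_k$ do not depend on $a$. This proves B). \qed
\end{enumerate}

\section{The small noise limit}\label{limit}

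In this section we prove Theorem~\ref{small}. We magnify the neighborhoods of the fixed points $\rho_i$ of $\Phi$ by the factor $1/\sigma$ and suppress the rest of the section with a weight. The final counting argument follows the pattern of collectively compact approximation \cite{An}. Constants do not depend on $\sigma\in(0,1]$.

\subsection{One iteration of the PM}
Let $M_i=D\Phi(\rho_i)$, and write $\rho'=\rho_{T_1}$ on the event $\{T_1<\tau\}$.

\begin{lem}\label{oneturn}
\begin{description}
\item[A)] All moments of $\sigma^{-1}|\rho'-\Phi(\rho)|1_{\{T_1<\tau\}}$ are bounded uniformly in $\sigma$ and in the starting point $\rho$.
\item[B)] If $\sigma\to0$ and $(\rho-\rho_i)/\sigma\to y$, then $\P(T_1<\tau)\to1$ and $(\rho'-\rho_i)/\sigma$ converges in law to $M_iy+Z_i$. Here $Z_i$ is a nondegenerate centered Gaussian vector whose law does not depend on $y$.
\item[C)] For $y,\tilde y$ in a bounded set, the total variation distance between the transition measures from $\rho_i+\sigma y$ and from $\rho_i+\sigma\tilde y$ is at most $C|y-\tilde y|+o(1)$, uniformly as $\sigma\to0$.
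\end{description}
\end{lem}

\begin{proof}
Write (\ref{sde}) in the lifted coordinates. Extend its coefficients to $\R^{d+1}$ so that they are bounded with bounded derivatives, and so that the diffusion coefficient divided by $\sigma$ has a bounded inverse. Let $x(t)$ be the deterministic trajectory from $(0,\rho)$. Choose $T$ so that every such trajectory reaches $\theta=2$ by time $T$, and put $\Delta_T=\sup_{t\le T}|x_t-x(t)|$.

By the Burkholder and Gronwall inequalities, all moments of $\Delta_T/\sigma$ are bounded. If $\Delta_T<1$, then $T_1\le T$, and by (\ref{flow}) it differs from the deterministic return time by at most $C\Delta_T$. Hence $|\rho'-\Phi(\rho)|\le C\Delta_T$. This bound is trivial if $\Delta_T\ge1$, and A) follows.

In B), the deviation of $x_t$ from the cycle through $\rho_i$, divided by $\sigma$, converges uniformly on $[0,T]$ in probability to the solution of the linearized equation \cite[Ch.~2, \S2]{FW}. The time $T_1$ converges to the period. So $(\rho'-\rho_i)/\sigma$ converges to the projection onto $\Sigma$, along $f$, of that solution after one period. This is the computation of the linearized PM in \cite{HM}. The limit is nondegenerate because $P$ is invertible.

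For C), let $t_0$ be half the period. Then $\P(T_1\wedge\tau\le t_0)\to0$ uniformly. The Bismut--Elworthy--Li formula \cite{EL} gives $|\nabla_x\E_xg(x_{t_0})|\le C\sigma^{-1}\sup|g|$ for bounded Borel $g$. Now apply the Markov property at time $t_0$.
\end{proof}

\subsection{The weighted norm}
Let $e_i=1$ if $\rho_i$ is stable and $e_i=-1$ otherwise. We claim that there is a smooth function $V$ on $D$ such that
$$
H_\sigma(\rho)=V(\rho)+\frac12\sum_ie_i\log\left(\sigma^2+|\rho-\rho_i|^2\right)
$$
satisfies, for some $c>0$,
\be\label{lyap}
H_0(\Phi(\rho))\le H_0(\rho)-c\qquad\text{away from the fixed points.}
\ee
In case (ii), take $V=0$. In case (i), $\Phi$ is increasing. Its fixed points are finite in number and alternately stable and unstable, and the outermost ones are stable. Choose $H_0$ equal to $e_i\log|\rho-\rho_i|$ near each $\rho_i$, and smooth and strictly decreasing towards the stable endpoint on each complementary interval. Then $H_0\circ\Phi-H_0$ is negative and extends continuously to $\rho_i$ with the value $-|\log M_i|$. This proves the claim.

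By (\ref{lyap}), $\|M_i\|\le e^{-c}$ at stable points and $M_i\ge e^c$ at unstable ones. Choose an integer $m\ge3$ so large that the disc in Theorem~\ref{small} lies in $\{|\lambda|>\epsilon\}$, where $\epsilon=e^{-c(m-2)}$. Put
$$h_\sigma=e^{mH_\sigma},\qquad\|\varphi\|_\sigma=\sup|\varphi|/h_\sigma .$$
For each $\sigma$ this norm is equivalent to the supremum norm.

Let $X$ be the space of tuples $\varphi=(\varphi^i)$ of continuous functions on $\R^d$ with $|\varphi^i(y)|\le C(1+|y|)^{e_im}$. Define
$$(K_0\varphi)^i(y)=\E\,\varphi^i(M_iy+Z_i).$$
Along a sequence $\sigma\to0$, write $\varphi_\sigma\rightsquigarrow\varphi\in X$ if $\|\varphi_\sigma\|_\sigma$ is bounded and, for each $i$,
$$\varphi_\sigma(\rho_i+\sigma y)/h_\sigma(\rho_i)\to\varphi^i(y)\quad\text{locally uniformly in }y.$$
Every $\varphi\in X$ is such a limit: multiply $h_\sigma(\rho_i)\varphi^i((\rho-\rho_i)/\sigma)$ by a fixed cutoff around $\rho_i$ and sum over $i$.

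\begin{lem}\label{compact}
The norms $\|K\|_\sigma$ are bounded, and the following hold.
\begin{description}
\item[A)] If $\varphi_\sigma\rightsquigarrow\varphi$, then $K\varphi_\sigma\rightsquigarrow K_0\varphi$.
\item[B)] If $\|\varphi_\sigma\|_\sigma$ is bounded, then $K\varphi_\sigma$ has a subsequence that converges in this sense.
\item[C)] If $\varphi_\sigma\rightsquigarrow0$ and $\lambda_\sigma\to\lambda$, then
$$\limsup\|(K-\lambda_\sigma)\varphi_\sigma\|_\sigma\ge(|\lambda|-\epsilon)\limsup\|\varphi_\sigma\|_\sigma .$$
\end{description}
\end{lem}

\begin{proof}
We have $|H_\sigma(\rho)-H_\sigma(\tilde\rho)|\le C\log(1+|\rho-\tilde\rho|/\sigma)$. By Lemma~\ref{oneturn}A, the ratio $h_\sigma(\rho')/h_\sigma(\Phi(\rho))$ is therefore bounded in $L^2$ on $\{T_1<\tau\}$. Since $\Phi$ is bi-Lipschitz and fixes each $\rho_i$, we also have $h_\sigma\circ\Phi\le Ch_\sigma$. Hence
\be\label{UI}
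K(h_\sigma^2)\le Ch_\sigma^2 .
\ee
This bounds $\|K\|_\sigma$. It also provides the uniform integrability needed to deduce A) from Lemma~\ref{oneturn}B.

By (\ref{UI}), Lemma~\ref{oneturn}C and the Cauchy--Schwarz inequality, the rescaled values of $K\varphi_\sigma$ at $y$ and $\tilde y$ differ by at most $C(|y-\tilde y|+o(1))^{1/2}$ on bounded sets. The Arzel\`a--Ascoli argument gives B).

For C), it suffices to prove that $\limsup\|K\varphi_\sigma\|_\sigma\le\epsilon\limsup\|\varphi_\sigma\|_\sigma$. Take any sequence of starting points $\rho^\sigma$. After passing to a subsequence, there are two possibilities.

If $(\rho^\sigma-\rho_i)/\sigma$ is bounded for some $i$, then $K\varphi_\sigma(\rho^\sigma)/h_\sigma(\rho^\sigma)\to0$ by A).

Otherwise $\rho^\sigma$, and hence $\Phi(\rho^\sigma)$, is at a distance much larger than $\sigma$ from all fixed points. At both of these points $H_\sigma-H_0\to0$. By Lemma~\ref{oneturn}A, $H_\sigma(\rho')-H_\sigma(\Phi(\rho^\sigma))\to0$ in probability on $\{T_1<\tau\}$. Now (\ref{lyap}) and (\ref{UI}) give $\limsup Kh_\sigma(\rho^\sigma)/h_\sigma(\rho^\sigma)\le e^{-cm}\le\epsilon$.
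\end{proof}

\begin{lem}\label{gauss}
For $|\lambda|>\epsilon$, the dimension of $X_\lambda=\bigcup_j\ker(K_0-\lambda)^j\subset X$ equals the multiplicity of $\lambda$ in $\Lambda$.
\end{lem}

\begin{proof}
The fixed points can be treated separately, and we drop the index $i$.

At a stable point, any $\varphi\in X_\lambda$ lies in the range of $K_0$. It is therefore smooth, and all its derivatives are $O((1+|y|)^m)$. Suppose that $(K_0-\lambda)\varphi$ is a polynomial of degree less than $m$. Differentiating $K_0^n\varphi$ gives
$$
|D^m\varphi(y)|\le|\lambda|^{-n}e^{-cmn}\,\E\,|D^m\varphi(M^ny+Z^{(n)})|,
$$
where $Z^{(n)}$ is a centered Gaussian vector with bounded covariance. The right-hand side tends to zero, so $\varphi$ is also a polynomial of degree less than $m$. By induction on $j$, $X_\lambda$ consists of such polynomials. On polynomials, $K_0$ is composition with $M$ plus terms of lower degree. Its eigenvalues are thus the products of multipliers listed in $\Lambda$. Products of $m$ or more factors have modulus less than $\epsilon$.

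At an unstable point, $d=1$ and $M\ge e^c$. The Fourier transform of $\varphi\in X$ is of class $C^{m-2}$. Write it as
$$\hat\varphi(t)=\psi(t)\exp\Big(-\frac{t^2\,\E Z^2}{2(M^2-1)}\Big).$$
Then $K_0$ acts by $\psi(t)\mapsto M^{-1}\psi(t/M)$. This action preserves the splitting of $\psi$ into its Taylor polynomial of degree $m-3$ and a remainder that is $O(|t|^{m-2})$ at zero. On remainders $K_0-\lambda$ is injective, because the eigenvalue equation gives $\psi(t)=(\lambda M)^{-n}\psi(M^{-n}t)\to0$. The monomial $t^j$ has eigenvalue $M^{-j-1}$ and corresponds to a derivative of a Gaussian density, which lies in $X$. For $j\ge m-2$ this eigenvalue is less than $\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{small}}
Fix $\lambda_*$ with $|\lambda_*|>\epsilon$, and let $r=\dim X_{\lambda_*}\ge0$.

\begin{enumerate}
\item \emph{At most $r$ eigenvalues converge to $\lambda_*$.} Suppose that $r+1$ of them do so along a sequence $\sigma\to0$. Then $K$ has an invariant subspace of dimension $r+1$ on which its characteristic polynomial $q_\sigma(\lambda)$ converges to $(\lambda-\lambda_*)^{r+1}$.

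Choose $r$ point evaluations $\varphi\mapsto\varphi^i(y)$ that separate the elements of $X_{\lambda_*}$. The invariant subspace contains a function $\psi_\sigma$ with $\|\psi_\sigma\|_\sigma=1$ that vanishes at the $r$ corresponding points $\rho_i+\sigma y$. Since $q_\sigma(K)\psi_\sigma=0$ and $q_\sigma(0)$ stays away from zero, $\psi_\sigma$ is the image under $K$ of a bounded sequence. By Lemma~\ref{compact}A,B, a subsequence converges to some $\psi\in X_{\lambda_*}$. The chosen evaluations vanish on $\psi$, so $\psi=0$.

Applying Lemma~\ref{compact}A,C to the linear factors of $q_\sigma(K)$ one after another gives $0\ge(|\lambda_*|-\epsilon)^{r+1}$, a contradiction.

\item \emph{At least $r$ eigenvalues lie near $\lambda_*$.} Take a small circle $\Gamma$ centered at $\lambda_*$ in $\{|\lambda|>\epsilon\}$, with no other point of $\Lambda$ on or inside it. For small $\sigma$, the resolvent of $K$ exists on $\Gamma$ and is uniformly bounded in $\|\cdot\|_\sigma$. Otherwise, as $K$ is compact, there would be $\lambda_\sigma\to\lambda\in\Gamma$ and unit vectors $\psi_\sigma$ with $\|(K-\lambda_\sigma)\psi_\sigma\|_\sigma\to0$. By Lemma~\ref{compact}A,B, a subsequence would converge to an element of $X_\lambda=\{0\}$, contradicting Lemma~\ref{compact}C.

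Let $\varphi_\sigma\rightsquigarrow\varphi\in X_{\lambda_*}$ and $\lambda\in\Gamma$. The bounded sequence $\chi_\sigma=(\lambda-K)^{-1}\varphi_\sigma$ satisfies $\lambda\chi_\sigma=\varphi_\sigma+K\chi_\sigma$. By Lemma~\ref{compact}A,B, it converges to the unique solution in $X$ of $(\lambda-K_0)\chi=\varphi$. This solution lies in the finite-dimensional space $X_{\lambda_*}$. Integrating over $\Gamma$ and using dominated convergence, we find that the Riesz projection of $\varphi_\sigma$, after rescaling, converges pointwise to $\varphi$. Hence the Riesz projection has rank at least $r$ for small $\sigma$.
\end{enumerate}

By Step 1 with $r=0$, the eigenvalues in the given disc can accumulate only at points of $\Lambda$, of which the disc contains finitely many. Steps 1 and 2 and Lemma~\ref{gauss} give the count near each of these points. \qed

\section{Applications}\label{appl}

\subsection{The number of spikes in a burst}
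Consider a smooth planar neuron model, such as the Morris--Lecar or FitzHugh--Nagumo system, with independent noise in both equations. Identify a burst with a stay in an annulus $\A$, and a spike with a completed rotation. Corollary~\ref{law} describes the spike count $N-1$ at every noise level, whether $\A$ contains cycles, equilibria or homoclinic loops. The corrections to the geometric law never contain an oscillating term. This contrasts with the survival probability in continuous time, which can oscillate \cite{HS}.

Suppose now that (\ref{flow}) holds and that $\A$ contains a single cycle, with multiplier $\mu<1$. Theorem~\ref{small} gives
$$\lambda_k\to\mu^{k-1}\qquad(\sigma\to0).$$
Thus the exponential rate $\lambda_2/\lambda_1$ in Corollary~\ref{law} tends to the Floquet multiplier.

\subsection{Coexisting cycles}
Suppose that (\ref{flow}) and (i) hold, and that $\A$ contains $r$ stable cycles. They are separated by $r-1$ unstable ones. Let $M_i$ be the multipliers of all these cycles. Exactly $r$ eigenvalues tend to $1$. They are real and distinct without any hierarchy condition, and
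$$
\lim_{\sigma\to0}\lambda_{r+1}=\max_i\min\{M_i,M_i^{-1}\}<1 .
$$
For the planar PM (\ref{K}), the gap therefore has a positive limit. This should be compared with the lower bound $c/\log(1/\sigma)$ in \cite[Theorem~3.2]{BB}.

\subsection{Sharpness}
For $d\xi=dt+\sigma\,dW^1$ and $d\eta=\sigma\,dW^2$ on a flat cylinder, $b=(2\sigma^{-2},0)$. Separation of variables gives
$$\log\lambda_k=\sigma^{-2}-\sqrt{\kappa^2+\sigma^{-4}}.$$
For fixed $k$, the ratio of the two sides of (\ref{weyl}) tends to $1$ as $\sigma\to0$. So the constant on the right of (\ref{weyl}) cannot be improved.

For $d\ge2$, a stable cycle may have a nonreal multiplier. By case (ii) of Theorem~\ref{small}, the PM in a thin tube around it then has a nonreal eigenvalue for all small $\sigma$. Thus Theorem~\ref{sturm}A fails in every dimension above two.

\section{Discussion}\label{discuss}

The deterministic PM of a planar flow is monotone because trajectories cannot cross. Noisy trajectories do cross, but planarity still constrains the solutions of the backward equation: the winding number of their gradient can change in only one direction, as (\ref{argument}) shows. This monotonicity takes the place of self-adjointness and orders the whole spectrum.

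Some questions remain. The proofs use nondegenerate noise, so they do not cover models with noise in the voltage equation only, such as the numerical examples of \cite{HM}. Theorem~\ref{expansion} does not decide the borderline case $n=w$. Finally, the threshold $w$ is independent of $\sigma$, but the bounds on $\|\Pi_k\|$ obtained here are not. Uniform bounds would be needed to use the full series (\ref{exact}) as $\sigma\to0$.

\end{document}
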